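# Sharp Rank Bounds for Variational Inference via Affine Coupling Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A resolution map puts the posterior of a singular model into a form that mean-field inference handles well, and it has been proposed to learn this map with affine coupling layers. We determine how much such a flow can gain when its conditioners read only $r$ linear measurements in total. The number $r$ is at most the combined width of their first layers. We work with the population variational free energy, a Gaussian prior, and a realizable model whose Kullback-Leibler divergence is smooth with derivatives of polynomial growth.

For any depth and any product of unimodal source densities, the coefficient of $\log n$ is at least that of the best Gaussian approximation minus $r/2$. For arbitrary product sources, it is at least that of any two-block mean-field family minus $r$. Both constants are optimal.

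For the scalar $\tanh$ network with $H$ hidden units, zero truth and generalized gamma sources, the best coefficient is $(H-r)/2+O(\sqrt r)$ for $1\le r\le H$. The real log canonical threshold is first reached at $r=H+O(\sqrt H)$. In particular, the architecture of the original proposal has coefficient at least 224 on one of its test networks, whose threshold is 12.

## 1 Introduction

The evidence of a singular model can be far larger than its dimension suggests. For a $\tanh$ network with $2H$ weights and zero truth, the negative log normalized evidence grows roughly like $\frac12\sqrt H\log n$. A regular model of the same dimension pays $H\log n$. A variational approximation keeps this advantage only if it can follow the curved set on which the posterior concentrates.

Bhattacharya et al. (2020) showed that a mean-field family does so once it is composed with a **resolution map**. Such maps are rarely available. The manuscript *Variational Inference via Resolution of Singularities* (henceforth VIRS) therefore proposes to learn one with affine coupling layers and a generalized gamma source; see also Wei & Lau (2023). Their guarantees concern the exact resolution map. We ask what the learned map can achieve.

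Let $p(y|x,w)$, $w\in\mathbb R^d$, be the model, $p_0(y|x)$ the truth and $\varphi$ the prior. Write

$$K(w)=E_{p_0}\log\frac{p_0(y|x)}{p(y|x,w)},\qquad \bar Z_K(n)=\int e^{-nK(w)}\varphi(w)\,dw .$$

Our **standing assumptions** are:

- The prior is $\varphi=N(\mu,\sigma^2I_d)$, as in the experiments of VIRS.
- $K(w_0)=0$ for some $w_0$.
- $K$ is $C^\infty$, and $K$ and each of its derivatives grow at most polynomially.

Our starting point is that a conditioner network sees its input only through its first linear layer. If the outputs of all these first layers are held fixed, the whole flow becomes affine, and the set on which they are fixed is an affine subspace. A narrow flow is therefore affine on slices of small codimension, however deep it is. We turn this into lower bounds on the free energy and match them with explicit flows.

## 2 Variational inference with coupling flows

For a density $q$ on $\mathbb R^d$, define the **population variational free energy**

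$$F_n(q)=nE_qK+\mathrm{KL}(q\|\varphi)=-\log\bar Z_K(n)+\mathrm{KL}(q\|\pi_n), \tag{1}$$

where $\pi_n\propto e^{-nK}\varphi$. This is the negative of the objective $\Psi_K$ analyzed in VIRS. The **coefficient** of a family $\mathcal Q$ is

$$\lambda(\mathcal Q)=\liminf_{n\to\infty}\ \inf_{q\in\mathcal Q}\frac{F_n(q)}{\log n}. \tag{2}$$

We let $n$ be real, which changes nothing because $F_n$ is nondecreasing in $n$.

An **affine coupling layer** (Dinh et al., 2017) has a set of active coordinates and acts by

$$u\mapsto u\odot\exp s(Ru)+t(Ru). \tag{3}$$

The matrix $R$ has zero columns at the active coordinates. The **conditioners** $s,t$ are arbitrary Borel maps into $\mathbb R^d$ whose inactive components vanish. In particular, the layer leaves $Ru$ unchanged. When the conditioners are feedforward networks, $R$ stacks their masked first-layer weight matrices.

A **flow** is a composition $G=G_L\circ\dots\circ G_1$ of coupling layers and invertible linear layers. It is **pure** if it has only coupling layers. Let $\mathcal R_\ell$ be the row space of the matrix $R$ in layer $\ell$. Put $\mathcal R_\ell=\{0\}$ for linear layers and for $\ell=L+1$. The **rank** of the flow is

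$$\sum_{\ell=1}^L\big[\dim\mathcal R_\ell-\dim(\mathcal R_\ell\cap\mathcal R_{\ell+1})\big]. \tag{4}$$

Thus a measurement shared by consecutive layers is counted once. The rank is at most the **total width**, by which we mean the total number of rows in the matrices $R$.

We compare five families.

- $\mathcal Q_r$: generalized gamma sources $\prod_jp_j$, with $p_j(\xi)\propto\xi^{2k_j\lambda_j-1}\exp(-\beta_j\xi^{2k_j})$ on $(0,1]$ or $(0,\infty)$, pushed forward by pure flows of rank at most $r$.
- $\mathcal U_r$: products of unimodal densities, pushed forward by flows of rank at most $r$.
- $\mathcal P_r$: arbitrary product densities, pushed forward by pure flows of rank at most $r$.
- $\mathcal G$: all nondegenerate Gaussians.
- $\mathcal M$: all densities under which the two blocks of a fixed split $w=(w',w'')$ of the coordinates are independent.

A density is unimodal if it is nondecreasing to the left of some point and nonincreasing to its right; it may be unbounded. Every generalized gamma density is unimodal, so $\mathcal Q_r\subset\mathcal U_r\cap\mathcal P_r$. In equation 2, the source, depth, masks and conditioners may all depend on $n$.

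**Contribution** Under the standing assumptions, our main result, Theorem 5.1, states that

$$\lambda(\mathcal U_r)\ge\lambda(\mathcal G)-\frac r2,\qquad\lambda(\mathcal P_r)\ge\lambda(\mathcal M)-r. \tag{5}$$

Section 6 shows that neither constant can be improved. The extremal examples are the two kinds of model tested in VIRS: $\tanh$ networks for the first inequality and reduced rank regression for the second. In both, recovering the leading term of the evidence requires rank proportional to $d$.

**Remark.** *One could try a separate flow for each chart of a resolution. A mixture $q=\sum_{i=1}^N\omega_iq_i$ satisfies $q\ge\omega_iq_i$, and hence $F_n(q)\ge\min_iF_n(q_i)-\log N$. So all our lower bounds also hold for mixtures of $n^{o(1)}$ members of the family in question.*

## 3 Singular learning theory for two triplets

For compactly supported priors and under the fundamental conditions of Watanabe (2009),

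$$-\log\bar Z_K(n)=\lambda\log n-(m-1)\log\log n+O(1).$$

Here $\lambda$ is the **real log canonical threshold** (RLCT) and $m$ is its multiplicity. We use two model-truth-prior triplets, both regression models with standard Gaussian noise.

The **tanh triplet** has $x$ uniform on $[-1,1]$ and $f_w(x)=\sum_{h=1}^Hb_h\tanh(a_hx)$. Thus $d=2H$ and $K(w)=\frac12E_x(f_w-f_{w_0})^2$. For $w_0=0$, the RLCT is (Aoyagi & Watanabe, 2006)

$$\lambda_H=\frac{H+k^2+k}{4k+2},\qquad k=\lfloor\sqrt H\rfloor. \tag{6}$$

Since $H\le k^2+2k$, we have $\lambda_H<(\sqrt H+1)/2$.

The **reduced rank triplet** has $f_w(x)=BAx$, with $A\in\mathbb R^{H\times M}$, $B\in\mathbb R^{H\times H}$ and $M\ge H$. Thus $d=MH+H^2$. The true matrix is $C_0=[I_H,J]$ for a fixed $H\times(M-H)$ matrix $J$. We assume $Exx^\top$ is finite and positive definite, so $K$ lies between two positive multiples of $\|BA-C_0\|_F^2$. The RLCT is $MH/2$ (Aoyagi & Watanabe, 2005). VIRS takes $M=H+3$.

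Both triplets satisfy the standing assumptions. The published RLCTs serve only as benchmarks. For our Gaussian prior, the bound $-\log\bar Z_K(n)\le\lambda\log n+O(1)$ follows from equation 1 and the flows built in Section 6.

## 4 Related work

Given an exact resolution map, Bhattacharya et al. (2020) recover the RLCT, and Wei & Lau (2023) obtain a bounded variational gap when $m=1$. Neither treats the approximation error of a learned flow. Variational coefficients have otherwise been studied model by model, for example for mean-field approximations of layered networks (Nakano & Watanabe, 2005) and linear networks (Nakajima & Watanabe, 2007). Appendix A contains calculations of this kind, for which we claim no novelty.

Coupling flows with sufficiently large conditioners are universal in several senses (Koehler et al., 2020; Draxler et al., 2024). Koehler et al. also prove depth lower bounds for representing linear maps, and for approximating specially constructed mixtures by Lipschitz flows. Verine et al. (2021) prove obstructions for bi-Lipschitz flows. Closest in spirit is Kong & Chaudhuri (2020). They observe that a Sylvester flow changes the gradient of the log density only within the span of its input weights, which rules out certain exact transformations. Our slices instead vary from point to point. Our bounds are quantitative in KL divergence and need no control of Lipschitz constants or parameter counts.

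Two ideas in the proof come from complexity theory. Orthonormalizing adaptive linear measurements is standard in information-based complexity (Traub et al., 1988). The second inequality in equation 5 adapts the rectangle argument of communication complexity (Yao, 1979), whose real-valued setting was studied by Abelson (1980).

## 5 The lower bounds

**Theorem 5.1.** *Under the standing assumptions, for every integer $r\ge0$:*

1. *$\lambda(\mathcal U_r)\ge\lambda(\mathcal G)-r/2$.*
2. *$\lambda(\mathcal P_r)\ge\lambda(\mathcal M)-r$, for every split of the coordinates.*

Constants below may depend on $K$, $\varphi$ and $d$, but not on $n$, the source or the flow. We write $\mathcal H$ for differential entropy and $\mathcal H_0$ for Shannon entropy.

We first extend equation 1 to a probability density $\nu$ on an affine subspace $V$, taken with respect to Lebesgue measure on $V$:

$$F_n(\nu)=nE_\nu K+\int_V\nu\log(\nu/\varphi).$$

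The Gibbs inequality says that $E_\nu g\le\int_V\nu\log(\nu/\varphi)+\log\int_Ve^g\varphi$ for $g\ge0$. Taking $g=|w-\mu|^2/(4\sigma^2)$ gives $nE_\nu K+E_\nu g\le F_n(\nu)+C$, uniformly in $V$. Hence $F_n(\nu)\ge-C$ always, and

$$F_n(\nu)\le O(\log n)\ \Longrightarrow\ nE_\nu K+E_\nu|w|^2+|\mathcal H(\nu)|=O(\log n). \tag{7}$$

If a discrete function $\Lambda(w)$ divides $\nu$ into conditional densities $\nu_\Lambda$, then

$$E\,F_n(\nu_\Lambda)=F_n(\nu)+\mathcal H_0(\Lambda). \tag{8}$$

**Lemma 5.2** (Slicing). *Let $q$ be the pushforward of a density $p$ by a flow $G$ of rank at most $r<d$. There is a Borel bijection $w\mapsto(\alpha,z)\in\mathbb R^r\times\mathbb R^{d-r}$, preserving Lebesgue measure and the Euclidean norm, with the following properties.*

1. *Each level set $V_\alpha$ of $\alpha$ is an affine subspace, on which $z$ is an isometric affine coordinate.*
2. *On each $V_\alpha$, the map $G^{-1}$ is affine and $q$ is a constant multiple of $p\circ G^{-1}$.*

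*If $G$ is pure and $2r<d$, there is also such a bijection with $2r$ in place of $r$ for which each $V_\alpha$ is a product $V'_\alpha\times V''_\alpha$ along a prescribed split, and $G^{-1}$ agrees on $V_\alpha$ with a diagonal affine map.*

*Proof.* We invert the flow by asking adaptive questions of the form "what is $\langle v,w\rangle$?". Let $u_\ell$ be the output of layer $\ell$, so $u_L=w$. Suppose the answers so far determine an invertible matrix $D$ and a vector $c$ with $u_\ell=Dw+c$, together with the values at $u_\ell$ of all functionals in $\mathcal R_{\ell+1}$. This holds trivially for $\ell=L$.

Choose a basis of a complement of $\mathcal R_\ell\cap\mathcal R_{\ell+1}$ in $\mathcal R_\ell$, and ask for $\langle D^\top v,w\rangle$ for each basis vector $v$. Now all functionals in $\mathcal R_\ell$ are known at $u_\ell$, and they take the same values at $u_{\ell-1}$. The scale and translation of layer $\ell$ are therefore known, so $u_{\ell-1}$ is a known affine function of $w$. This continues the induction.

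After at most $r$ questions we have $G^{-1}(w)=Dw+c$, with $D$ and $c$ determined by the answers. If $G$ is pure, $D$ is diagonal. Changing variables one layer at a time, with the inactive coordinates fixed, gives $q(w)=|\det D|\,p(G^{-1}w)$.

Next we orthonormalize. Replace each question vector by its normalized projection orthogonal to the earlier ones. If that projection is zero, the answer is already known, and we use instead the first standard basis vector with nonzero projection. Continue with standard basis vectors until there is an orthonormal basis $e_1,\dots,e_d$. Put

$$\alpha=(\langle e_i,w\rangle)_{i\le r},\qquad z=(\langle e_i,w\rangle)_{i>r}.$$

Each $e_i$ is a Borel function of the earlier entries of $\alpha$, and $\alpha$ determines all the original answers. The map is therefore a norm-preserving bijection with properties 1 and 2. It preserves Lebesgue measure by Fubini's theorem and induction on $d$: the vector $e_1$ is fixed, and on each hyperplane orthogonal to $e_1$ the remaining questions form an adaptive orthonormal system in dimension $d-1$.

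For the last statement, replace each original question $\langle v,w\rangle$ by the two questions $\langle v',w'\rangle$ and $\langle v'',w''\rangle$. Every question vector then lies in one block. Orthonormalization preserves this, so each level set is a product. $\square$

Let $\nu_\alpha$ be the normalized restriction of $q$ to $V_\alpha$, and suppose $F_n(q)=O(\log n)$. By equation 7, $E|\alpha|^2=O(\log n)$. Since Gaussians maximize entropy, $\mathcal H(\alpha)\le O(\log\log n)$. The chain rule for entropy now gives

$$E\,F_n(\nu_\alpha)=F_n(q)+\mathcal H(\alpha)\le F_n(q)+O(\log\log n). \tag{9}$$

The next lemma returns from a slice to $\mathbb R^d$ at a cost of $\frac12\log n$ per missing dimension.

**Lemma 5.3** (Thickening). *Fix $0<\theta<1$. Let $W$ have a density $\nu$, depending on $n$, on an affine subspace of codimension $k$. Suppose $E_\nu K\le n^{\theta-1}$, and $E_\nu|w|^j\le n^{o(1)}$ for each fixed $j$. Let $\tilde\nu$ be the law of $W+n^{-1/2}Z$, where $Z$ is an independent standard Gaussian in the normal space. Then*

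$$F_{n^{1-\theta}}(\tilde\nu)\le F_0(\nu)+\tfrac k2\log n+O(1).$$

*Proof.* Expand $K$ around $W$ with a second-order remainder. The linear term has mean zero and the Hessian grows polynomially. So $E_{\tilde\nu}K\le E_\nu K+n^{-1+o(1)}=O(n^{\theta-1})$. The mean of $-\log\varphi$ increases by $k/(2n\sigma^2)$, and the entropy changes by $\frac k2\log(2\pi e/n)$. $\square$

*Proof of Theorem 5.1.* All four families contain $N(w_0,I/n)$, so their coefficients lie in $[0,d/2]$. We may thus assume $r<d$ in part 1 and $2r<d$ in part 2. In each part, choose densities $q=q_n$ along a sequence $n\to\infty$ that attains the coefficient of the flow family. In particular, $F_n(q)=O(\log n)$. We begin with the shorter part.

**Part 2.** Apply the product version of Lemma 5.2. The source is a product and $G^{-1}$ is diagonal on each slice, so $w'$ and $w''$ are independent under $\nu_\alpha$. By equation 9, some slice density $\nu$ has $F_n(\nu)\le F_n(q)+O(\log\log n)$.

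Condition $\nu$ on the event $\{|w'|\le\log n,\ |w''|\le\log n\}$, and call the result $\nu^*$. The blocks remain independent. By equation 7, the event has probability $\omega=1-O(1/\log n)$. Equation 8 and the bound $F_n\ge-C$ give

$$F_n(\nu^*)\le\frac{F_n(\nu)+C+\log2}{\omega}=F_n(\nu)+O(1).$$

By equation 7, Lemma 5.3 applies to $\nu^*$ with $k=2r$ and any fixed $\theta$. The normal space is also a product, so the thickened density lies in $\mathcal M$. Since $F_0\le F_n$, dividing by $\log n$ gives

$$(1-\theta)\lambda(\mathcal M)\le\lambda(\mathcal P_r)+r.$$

Let $\theta\to0$.

**Part 1, first step: a nearly uniform density on a convex set.** Let $\xi=G^{-1}(w)$, and let $\zeta_j$ be a mode of the source factor $p_j$. Define the labels

$$\varepsilon_j=\operatorname{sign}(\xi_j-\zeta_j),\qquad\kappa_j=\lfloor\log_2|\xi_j-\zeta_j|\rfloor,\qquad\ell_j=\lfloor\log_2p_j(\xi_j)\rfloor,$$

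and let $\Lambda$ be the list of all of them. We claim that, under $q$,

$$\mathcal H_0(\Lambda\mid\alpha)=O(\log\log n). \tag{10}$$

We use the following bound. For an integer-valued $N$, a random variable $Y$ and a real function $c$,

$$\mathcal H_0(N\mid Y)\le\log\big(1+E|N-c(Y)|\big)+C. \tag{11}$$

It follows by comparison with the conditional law proportional to $\exp(-|N-c(Y)|/a)$, where $a=1+E|N-c(Y)|$.

Each sign $\varepsilon_j$ contributes at most $\log2$.

For $\ell_j$, let $P(\varepsilon,\kappa)$ be the $p_j$-mass of the interval $\{\varepsilon_j=\varepsilon,\kappa_j=\kappa\}$, which has length $2^\kappa$. Put $U=p_j(\xi_j)2^{\kappa_j}/P(\varepsilon_j,\kappa_j)$. Integrating over each interval gives $E[1/U]\le\sum P(\varepsilon,\kappa)=1$. Unimodality gives $p_j(\xi_j)2^{\kappa_j-1}\le P(\varepsilon_j,\kappa_j-1)$, so $EU\le2\sum P(\varepsilon,\kappa-1)=2$. By Jensen's inequality, $E|\log U|\le\log3$. Equation 11 now gives $\mathcal H_0(\ell_j\mid\varepsilon_j,\kappa_j)=O(1)$.

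For $\kappa_j$, write $\xi_j-\zeta_j=v_0(\alpha)+\langle v(\alpha),z\rangle$ on $V_\alpha$. Put $\rho(\alpha)=|v_0|+|v|$ and $X=|\xi_j-\zeta_j|/\rho(\alpha)$. On the $q$-null event $\rho=0$, set $X=1$.

Let $\gamma$ be the standard Gaussian on $\mathbb R^d$. Under $\gamma$, the pair $(\alpha,z)$ is standard Gaussian by Lemma 5.2. So, given $\alpha$, the variable $X$ has the law of $|x_0+x_1Z|$, where $Z\sim N(0,1)$, $x_0,x_1\ge0$ and $x_0+x_1=1$. On $[-\frac14,\frac14]$, the law of $x_0+x_1Z$ has a density bounded by an absolute constant. This is clear for $x_1=0$ and for $x_1\ge\frac12$, and otherwise the density there is at most $x_1^{-1}e^{-1/(32x_1^2)}$. Therefore $E_\gamma(X^{1/2}+X^{-1/2})\le C$. The Gibbs inequality and equation 7 yield

$$E_q|\log X|\le2\,\mathrm{KL}(q\|\gamma)+C=O(\log n).$$

Equation 11, with $c=\log_2\rho$, gives $\mathcal H_0(\kappa_j\mid\alpha)=O(\log\log n)$. Summing over $j$ proves equation 10.

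By equations 8, 9 and 10, for some value of $(\alpha,\Lambda)$ the conditional density $\nu$ satisfies

$$F_n(\nu)\le F_n(q)+O(\log\log n). \tag{12}$$

Fixing the labels confines each $\xi_j$ to an interval on which $p_j$ varies by at most a factor of 2. Since $\xi$ is affine on $V_\alpha$, the density $\nu$ lives on a convex set $S\subset V_\alpha$ and varies there by at most a factor of $2^d$. So $S$ has finite positive volume $|S|$ in $V_\alpha$ and is bounded. Moreover, $\nu\ge2^{-d}/|S|$ on $S$ and $\mathcal H(\nu)\le\log|S|$.

**Part 1, second step: a Gaussian on the same slice.** Let $\mathbb B$ be the unit ball in $\mathbb R^{d-r}$. By John's theorem (John, 1948), there are a point $c$ and an injective linear map $T$ with

$$c+T\mathbb B\subset\bar S\subset c+(d-r)T\mathbb B.$$

Let $\bar w\in\bar S$ be the mean of $\nu$. For $0<\delta\le1$, put $c_\delta=(1-\delta)\bar w+\delta c$. Convexity gives $c_\delta+\delta T\mathbb B\subset\bar S$, so for every $g\ge0$,

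$$\int_{\mathbb B}g(c_\delta+\delta Tv)\,dv\le C\delta^{-d}E_\nu g. \tag{13}$$

Taking $\delta=1$ and $g=|w|^2$, and using equation 7, shows that $|c|$, $\|T\|$ and $|\bar w|$ are $O(\sqrt{\log n})$.

Now fix $0<\eta<1/(d+1)$ and take $\delta=n^{-\eta}$. Fix an integer $N>1/\eta$, and let $P$ be the Taylor polynomial of degree $N-1$ of $v\mapsto K(c_\delta+\delta Tv)$ at $0$. The derivatives of $K$ grow polynomially, so for large $n$ and all $v$,

$$|K(c_\delta+\delta Tv)-P(v)|\le C(\delta\|T\||v|)^N(1+|c_\delta|+\|T\||v|)^C\le n^{-1}(1+|v|)^{C'}.$$

Here and below, constants may depend on $\eta$. Equation 13 with $g=K$ gives $\int_{\mathbb B}|P|=O(n^{\eta d-1}\log n)$. All norms on polynomials of degree less than $N$ are equivalent, so every coefficient of $P$ obeys the same bound.

Let $\nu^*$ be the law of $c_\delta+\delta TZ$, with $Z$ standard Gaussian in $\mathbb R^{d-r}$. The preceding bounds give $E_{\nu^*}K=O(n^{\eta d-1}\log n)$. Each fixed moment of $\nu^*$ is at most a power of $\log n$. By convexity of $-\log\varphi$,

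$$-E_{\nu^*}\log\varphi=-\log\varphi(\bar w)+o(1)\le-E_\nu\log\varphi+o(1).$$

The outer inclusion in John's theorem gives $\mathcal H(\nu^*)\ge\log|S|-\eta d\log n-C$. Hence

$$F_0(\nu^*)\le F_0(\nu)+\eta d\log n+O(1).$$

Apply Lemma 5.3 to $\nu^*$ with $k=r$ and $\theta=(d+1)\eta$. The thickened density is a nondegenerate Gaussian. With equation 12, this gives

$$\big(1-(d+1)\eta\big)\lambda(\mathcal G)\le\lambda(\mathcal U_r)+\frac r2+\eta d.$$

Let $\eta\to0$. $\square$

## 6 The rank needed to desingularize

Our upper bounds share one construction. Start with the truncated generalized gamma source $p_j(\xi)\propto e^{-\xi}$ on $(0,1]$. A coupling layer with constant conditioners maps the unit cube onto any axis-parallel box $\mathcal B$, and contributes nothing to the rank. Follow it with a volume-preserving pure flow. Suppose the image of $\mathcal B$ lies in a bounded set independent of $n$, and $K=O(1/n)$ on that image. The resulting density $q$ is at most $C/|\mathcal B|$, so

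$$F_n(q)\le-\log|\mathcal B|+O(1). \tag{14}$$

**Theorem 6.1.** *For the tanh triplet with any true parameter $w_0$, and every $r\ge0$,*

$$\lambda(\mathcal U_r)\ge\frac{H-r}2,\qquad\lambda(\mathcal P_r)\ge\frac H2-r.$$

*Suppose in addition that $w_0=0$. Then for $0\le r\le H$,*

$$\frac{H-r}2\le\lambda(\mathcal U_r)\le\lambda(\mathcal Q_r)\le\frac{H-r}2+\sqrt r+\frac12, \tag{15}$$

*and the least $r$ with $\lambda(\mathcal Q_r)\le\lambda_H$ satisfies*

$$H-\sqrt H-1<r\le H+\sqrt H.$$

*If total width is counted in place of rank, the least sufficient value lies between $H-\sqrt H-1$ and $4H$.*

*Proof.* The first two bounds follow from Theorem 5.1 and Lemma A.1. Since $\lambda_H<(\sqrt H+1)/2$, they also give the lower bounds on the least rank and width.

Let $w_0=0$. Fix $0\le H'\le H$ and put $k=\lfloor\sqrt{H'}\rfloor$. We build a flow of rank at most $H'+k$ with

$$F_n(q)\le\Big(\frac{H-H'}2+\lambda_{H'}\Big)\log n+O(1), \tag{16}$$

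where $\lambda_0=0$. Put $\tau=n^{-1/(4k+2)}$, so that $\tau^{2k+1}=n^{-1/2}$. Take the following box.

| Units | Range of $a_h$ | Range of $b_h$ |
|---|---|---|
| $1\le h\le k$ | $[(2h-1)\tau,\,2h\tau]$ | $[0,\tau^{2(k-h+1)}]$ |
| $k<h\le H'$ | $[(2h-1)\tau,\,2h\tau]$ | $[0,1]$ |
| $H'<h\le H$ | $[0,1]$ | $[0,n^{-1/2}]$ |

Its volume is $n^{-(H-H')/2}\tau^{H'+k^2+k}$, which matches equation 16. For $j\le k$ and $j<h\le H'$, define

$$P_j(x)=x\prod_{i<j}(x^2-a_i^2),\qquad\gamma_{jh}=\frac{P_j(a_h)}{P_j(a_j)}.$$

On the box, the numbers $a_h/\tau$ for $h\le H'$ are positive, increasing, bounded and separated by at least 1. Each $\gamma_{jh}$ is homogeneous of degree zero in $a$, so it is positive and bounded independently of $n$.

For $j=k,k-1,\dots,1$, in that order, apply the volume-preserving update

$$b_j\leftarrow b_j-\sum_{j<h\le H'}\gamma_{jh}b_h. \tag{17}$$

All weights remain bounded. Let $b_j^0$ be the initial value of $b_j$. Since $P_j(a_h)=0$ for $h<j$, the final weights satisfy

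$$\sum_{h\le H'}b_hP_j(a_h)=b_j^0P_j(a_j)=O(\tau^{2(k-j+1)}\tau^{2j-1})=O(n^{-1/2}).$$

The monomial $x^{2j-1}$ is a combination of $P_1,\dots,P_j$ with bounded coefficients. Hence $\sum_{h\le H'}b_ha_h^{2j-1}=O(n^{-1/2})$ for every $j\le k$. These sums control the first $k$ nonzero Taylor terms of $\sum_{h\le H'}b_h\tanh(a_hx)$, and the remainder is $O(\tau^{2k+1})$. The units $h>H'$ contribute $O(n^{-1/2})$. So $K=O(1/n)$ on the image, and equation 14 gives equation 16.

It remains to count measurements. Each update in equation 17 takes three coupling layers:

1. Multiply $b_h$ by $\gamma_{jh}$ for $j<h\le H'$.
2. Subtract $\sum_{j<h\le H'}b_h$ from $b_j$.
3. Undo the multiplication.

Where the $a_h$ lie outside the box, set the scale factors to 1. Let all $3k$ layers read $a_1,\dots,a_{H'}$, and let each middle layer also read its sum. By equation 4, the rank is at most $H'+k$.

Taking $H'=r-\lfloor\sqrt r\rfloor$ and using $\lambda_{H'}<(\sqrt r+1)/2$ proves equation 15. Taking $H'=H$ attains $\lambda_H$ with rank at most $H+\sqrt H$.

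For the total width, factor the same map differently. One additive layer reads $a_1,\dots,a_H$ and $b_{k+1},\dots,b_H$, and subtracts the terms with $h>k$ from all of $b_1,\dots,b_k$. Then, for $j=k-1,\dots,1$, one additive layer subtracts the remaining terms from $b_j$, reading at most $2k$ coordinates. The total width is at most $2H+2k^2\le4H$. $\square$

At $r=H$, we have $\lambda(\mathcal G)-\lambda(\mathcal U_r)\ge r/2-\sqrt r-\frac12$. The constant $\frac12$ in part 1 of Theorem 5.1 is therefore optimal. The next result shows that part 2 can hold with equality.

**Theorem 6.2.** *For the reduced rank triplet and every $r\ge0$,*

$$\lambda(\mathcal Q_r)\ge\lambda(\mathcal P_r)\ge\frac d2-r.$$

*If $r\le\lfloor H/3\rfloor^2$, then*

$$\lambda(\mathcal Q_r)\le\frac d2-r+(M-H)\lceil\sqrt r\rceil.$$

*In this range, both coefficients therefore equal $d/2-r$ when $M=H$. For every $M\ge H$, the least $r$ with $\lambda(\mathcal Q_r)\le MH/2$ lies between $H^2/2$ and $H^2$.*

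*Proof.* The lower bounds follow from Theorem 5.1 and Lemma A.1.

Put $k=\lceil\sqrt r\rceil$ and $N=r-(M-H)k$, so that $3k\le H$ and $N\le k^2$. If $N\le0$, the upper bound follows from a cube of side $n^{-1/2}$ at $w_0$. Otherwise, let $Y$ and $Z$ be $k\times k$ matrices supported on a fixed set of $N$ positions. The matrices

$$B=\begin{pmatrix}I&Y+Z&Z\\0&I&I\\0&0&I\end{pmatrix}\oplus I_{H-3k},\qquad B^{-1}=\begin{pmatrix}I&-(Y+Z)&Y\\0&I&-I\\0&0&I\end{pmatrix}\oplus I_{H-3k}$$

are inverse to each other. With $A=[B^{-1},B^{-1}J]$, they give a $2N$-dimensional family of zeros of $K$. Its free parameters are themselves coordinates of $w$: the entries of $Y$ inside $A$ and those of $Z$ inside $B$.

Let $J_3$ consist of rows $2k+1,\dots,3k$ of $J$. Every other coordinate is an affine function of the $N$ free entries of $Y+Z$ and the $(M-H)k$ entries of $YJ_3$. These are $r$ linear measurements of the free coordinates.

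Take the box in which the free coordinates range over $[0,1]$ and all others over $[0,n^{-1/2}]$. One coupling layer of rank at most $r$ adds to each of the other coordinates its affine function. The image is bounded and lies within $O(n^{-1/2})$ of the zero set, so $K=O(1/n)$ on it. Equation 14 gives $\lambda(\mathcal Q_r)\le d/2-N$.

Finally, let the entries of $B-I$ range over $[0,1/(2H)]$ and those of $A$ over $[0,n^{-1/2}]$. Then $\|B^{-1}\|\le2$. The layer $A\leftarrow A+B^{-1}C_0$, extended by the identity where $B$ is outside this range, has rank $H^2$. Equation 14 gives $\lambda(\mathcal Q_{H^2})\le MH/2$. $\square$

## 7 The experiments revisited

The flow in VIRS has four coupling layers, which we read in the standard way, with conditioners fed the inactive coordinates. Each layer has a scaling network and a translation network, and each network begins with a linear map to 16 units. The rank is thus at most 128. Theorems 6.1 and 6.2 give the following lower bounds on the coefficient of $\log n$, however the flow is trained.

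| Triplet | $H$ | $d$ | RLCT | Generalized gamma or factorized Gaussian source | Any product source |
|---|---|---|---|---|---|
| tanh, $w_0=0$ | 576 | 1152 | 12 | 224 | 160 |
| tanh, $w_0=0$ | 1024 | 2048 | 16 | 448 | 384 |
| Reduced rank | 24 | 1224 | 324 | 484 | 484 |
| Reduced rank | 32 | 2144 | 560 | 944 | 944 |

In the first row, for example, equation 1 shows that with either kind of source used in VIRS,

$$\inf_q\mathrm{KL}(q\|\pi_n)\ge(212-o(1))\log n.$$

Enlarging any part of the conditioners after their first layers leaves these bounds unchanged. If each first-layer unit has $d$ input weights, as in VIRS, then reaching the RLCT takes $\Omega(d^2)$ weights as $H$ grows. This holds for the tanh triplet with $w_0=0$ and for the reduced rank triplet with $M=H+3$.

**Remark.** *The lower bounds in this table also hold for any bounded, compactly supported prior density. Such a density is at most a constant multiple of a Gaussian one, so substituting it lowers $F_n$ by at most a constant.*

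## 8 Conclusion

Under our standing assumptions, a flow with a unimodal product source improves on the best Gaussian by at most $(\frac12+o(1))\log n$ nats per linear measurement. The $\tanh$ network with zero truth attains this rate up to a lower-order term in $r$, and reaching its RLCT takes asymptotically one measurement per hidden unit. An arbitrary product source could save at most about half of these measurements in a pure flow.

The results concern the population objective as $n\to\infty$ with $d$ fixed, so they do not predict the empirical ELBO at a given sample size. The matching constructions choose their masks and conditioners freely. We leave open whether the bound $(H-r)/2$ holds for all product sources, and whether similar bounds hold for spline couplings, whose slices are curved.

## References

H. Abelson. Lower bounds on information transfer in distributed computations. *Journal of the ACM*, 27, 1980.

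M. Aoyagi and S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks*, 18, 2005.

M. Aoyagi and S. Watanabe. Resolution of singularities and the generalization error with Bayesian estimation for layered neural network, 2006. Formula as quoted in VIRS, Section 7.

A. Bhattacharya, D. Pati and S. Plummer. Evidence bounds in singular models: probabilistic and variational perspectives. arXiv:2008.04537, 2020.

L. Dinh, J. Sohl-Dickstein and S. Bengio. Density estimation using Real NVP. *ICLR*, 2017.

F. Draxler, S. Wahl, C. Schnörr and U. Köthe. On the universality of volume-preserving and coupling-based normalizing flows. arXiv:2402.06578, 2024.

F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

F. Koehler, V. Mehta and A. Risteski. Representational aspects of depth and conditioning in normalizing flows. arXiv:2010.01155, 2020.

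Z. Kong and K. Chaudhuri. The expressive power of a class of normalizing flow models. arXiv:2006.00392, 2020.

S. Nakajima and S. Watanabe. Variational Bayes solution of linear neural networks and its generalization performance. *Neural Computation*, 19, 2007.

N. Nakano and S. Watanabe. Stochastic complexity of layered neural networks in mean field approximation. *ICONIP*, 2005.

J. Traub, G. Wasilkowski and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

A. Verine, B. Negrevergne, F. Rossi and Y. Chevaleyre. On the expressivity of bi-Lipschitz normalizing flows. arXiv:2107.07232, 2021.

VIRS. *Variational Inference via Resolution of Singularities*. Manuscript.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

S. Wei and E. Lau. Variational Bayesian neural networks via resolution of singularities. arXiv:2302.06035, 2023.

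A. Yao. Some complexity questions related to distributive computing. *STOC*, 1979.

## A Basic calculations for the two triplets

**Lemma A.1.** *For the tanh triplet with any $w_0$, we have $\lambda(\mathcal G)\ge H/2$, and $\lambda(\mathcal M)\ge H/2$ for the split $(a,b)$. For the reduced rank triplet, $\lambda(\mathcal M)=d/2$ for the split $(A,B)$.*

*Proof.* It suffices to consider densities with $F_n(q)=O(\log n)$, to which equation 7 applies. Since $F_n(q)\ge-\mathcal H(q)-C$, we need upper bounds on the entropy.

For the tanh triplet, put

$$\Phi(w)=E_x[xf_w(x)]=\sum_hb_h\psi(a_h),\qquad\psi(a)=\int_0^1x\tanh(ax)\,dx.$$

By the Cauchy-Schwarz inequality, $(\Phi(w)-\Phi(w_0))^2\le\frac23K(w)$. Hence $\operatorname{Var}_q\Phi=O(n^{-1}\log n)$. Also, $\psi'(a)=\int_0^1x^2\operatorname{sech}^2(ax)\,dx\ge\frac13e^{-2|a|}$, so

$$\log E_q\psi'(a_h)\ge E_q\log\psi'(a_h)\ge-O(\sqrt{\log n}). \tag{18}$$

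Suppose $q$ is Gaussian with covariance $\Sigma$. The matrix $\Gamma=E_q\nabla^2\Phi$ is block diagonal, with blocks

$$\begin{pmatrix}E[b_h\psi''(a_h)]&E\psi'(a_h)\\E\psi'(a_h)&0\end{pmatrix}.$$

Thus $|\det\Gamma|=\prod_h(E\psi'(a_h))^2$. Bessel's inequality for the Hermite polynomials of degree two, followed by the AM-GM inequality, gives

$$\operatorname{Var}_q\Phi\ge\tfrac12\|\Sigma^{1/2}\Gamma\Sigma^{1/2}\|_F^2\ge H(\det\Sigma\,|\det\Gamma|)^{1/H}.$$

With equation 18, this yields $\mathcal H(q)\le-\frac H2\log n+o(\log n)$.

Suppose instead that $a$ and $b$ are independent, and put $v=(\psi(a_h))_h$. Then

$$\operatorname{Var}_q\Phi\ge\operatorname{tr}(\Sigma_v\Sigma_b)\ge H(\det\Sigma_v\det\Sigma_b)^{1/H},$$

where $\Sigma_v$ and $\Sigma_b$ are the covariance matrices. Gaussians maximize entropy, so $\mathcal H(v)+\mathcal H(b)\le-\frac H2\log n+o(\log n)$. Since $\mathcal H(a)=\mathcal H(v)-\sum_hE\log\psi'(a_h)$, equation 18 gives the same bound for $\mathcal H(q)$.

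For the reduced rank triplet, let $A$ and $B$ be independent, with means $\bar A,\bar B$ and centered parts $\Delta A,\Delta B$. Then

$$E\|BA-C_0\|_F^2=\|\bar B\bar A-C_0\|_F^2+E\|\bar B\Delta A\|_F^2+E\|\Delta B\bar A\|_F^2+E\|\Delta B\Delta A\|_F^2.$$

Each term is $O(n^{-1}\log n)$. Since $C_0C_0^\top\succeq I$, the $H$th singular value of $\bar B\bar A$ is eventually at least $\frac12$. Both means have norm $O(\sqrt{\log n})$, so the $H$th singular value of each is at least $c/\sqrt{\log n}$ for a constant $c>0$. The two middle terms then give

$$E\|\Delta A\|_F^2+E\|\Delta B\|_F^2=O(n^{-1}\log^2n).$$

Hence $\mathcal H(q)\le-\frac d2\log n+o(\log n)$, and $\lambda(\mathcal M)\ge d/2$. The density $N(w_0,I/n)$ gives the reverse inequality. $\square$
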